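# Error Averaging Beyond One Step: an Analysis of KL-Regularized Modified Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Vieillard et al. (2020) proved that the loss of value iteration with Kullback-Leibler (KL) regularization is controlled by the average of the errors, with a factor linear in the horizon. They left multi-step evaluation open. We prove a bound on the last policy for every evaluation depth, including eligibility traces and full evaluation. It allows errors in the greedy step, covers regularized and unregularized evaluation, and does not assume bounded iterates. The errors average to first order, and the remainder is quadratic in the errors and inversely proportional to the KL coefficient. This remainder is necessary. Among finite depths, the scheme analyzed by Vieillard et al. is the only one that is always asymptotically optimal under bounded, independent, centered errors. For regularized evaluation at least as deep as the horizon, our bound is attained up to a universal constant. Finally, we give a corrected multi-step scheme that has no such remainder.

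## 1 Introduction

Many Reinforcement Learning (RL) algorithms penalize the KL divergence between consecutive policies. Vieillard et al. [1] explained one benefit of this penalty. With KL coefficient $\lambda$, horizon $H=(1-\gamma)^{-1}$ and evaluation errors $\epsilon_j$, their Theorem 1 gives

$$\|q_*-q_{\pi_k}\|_\infty\le 2H\Big\|\frac1k\sum_{j=1}^k\epsilon_j\Big\|_\infty+\frac{4H^2(r_{\max}+\lambda\ln|\mathcal A|)}{k}.\tag{1}$$

Centered errors thus cancel, and persistent errors cost a factor $H$. Without regularization, the tight factor is $H^2$ [2].

Bound (1) needs four conditions: evaluation uses a single Bellman backup ($m=1$), this backup includes the KL penalty, the greedy step is exact, and the iterates are bounded. The extension to $m>1$ is stated as an open question in [1, Sec. 4]. It matters because TRPO [3], MPO [4] and Politex [5] all evaluate over several steps, without the penalty.

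We answer this question with three results.

- Theorem 1 removes all four conditions. The bound involves averages of the errors with weights that are known before each error occurs, so centered errors still cancel. There is also a remainder of order $\|\epsilon\|^2/\lambda$.
- Theorem 2 shows that the remainder cannot be removed. Bound (1) fails for every $m>1$, and errors with bounded partial sums can cause a loss quadratic in $H$.
- Theorem 3 shows that one additional state function restores the error term of (1) for every $m$ and $\lambda$.

## 2 Background and Notations

We mostly use the notations of [1]. The MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, kernel $P$, reward $r$ with $|r|\le r_{\max}$, and discount $\gamma\in(0,1)$. Let $v_{\max}=Hr_{\max}$. Inequalities, absolute values and square roots of vectors are componentwise, and $\|\cdot\|$ is the supremum norm. Scalars and state functions are identified with state-action functions when needed.

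We write $\langle f,g\rangle(s)=\sum_a f(s,a)g(s,a)$ and $\mathrm{KL}(\pi\|\mu)=\langle\pi,\ln\pi-\ln\mu\rangle$. For a policy $\pi$, let

$$P_\pi q=P\langle\pi,q\rangle,\qquad T_\pi q=r+\gamma P_\pi q,\qquad D_\pi=(I-\gamma P_\pi)^{-1}.$$

The fixed point $q_\pi$ of $T_\pi$ satisfies $q_\pi-q=D_\pi(T_\pi q-q)$ for all $q$. We fix an optimal policy $\pi_*$, of value $q_*$.

The evaluation depth $m$ may have any law on $\{1,2,\dots,\infty\}$, and $\mathbb E_m$ is the average over this law. A constant $m$ gives $m$-step returns, and a geometric $m$ gives eligibility traces. Define

$$N_\pi=\mathbb E_m\sum_{i=0}^{m-1}(\gamma P_\pi)^i,\quad \Phi_\pi=\mathbb E_m(\gamma P_\pi)^m,\quad R_\pi=(I-\Phi_\pi)^{-1},\quad \kappa=\frac1{1-\mathbb E_m\gamma^m}\in[1,H].$$

Then $N_\pi\ge I$ entrywise, $N_\pi\mathbf 1=(H/\kappa)\mathbf 1$, $\|R_\pi\|=\kappa$ and $N_\pi^{-1}=(I-\gamma P_\pi)R_\pi$. If $T$ is affine with linear part $\gamma P_\pi$ and $q'=\mathbb E_mT^mq$, then

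$$q'-q=N_\pi(Tq-q),\qquad Tq'-q'=\Phi_\pi(Tq-q).\tag{2}$$

## 3 Regularized MPI

**Mirror Descent MPI.** Let $\mathcal G^\lambda_\mu(q)\propto\mu\exp(q/\lambda)$ be the maximizer of $\langle\pi,q\rangle-\lambda\mathrm{KL}(\pi\|\mu)$, with $\lambda>0$. Start from the uniform policy $\pi_0$ and from $q_0$ with $\|q_0\|\le v_{\max}$. We study the following Mirror Descent Modified Policy Iteration (MD-MPI) scheme:

$$\begin{cases}\pi_k=\mathcal G^\lambda_{\pi_{k-1}}(q_{k-1}+\epsilon'_k)\\ q_k=\mathbb E_m\tilde T_k^{\,m}q_{k-1}+\epsilon_k.\end{cases}\tag{3}$$

Write $K_k=\mathrm{KL}(\pi_k\|\pi_{k-1})$ and $T_kq=T_{\pi_k}q-\gamma\lambda PK_k$. The evaluation is either regularized ("*w/*", $\tilde T_k=T_k$) or not ("*w/o*", $\tilde T_k=T_{\pi_k}$).

The term $\epsilon'_k$ is the error of the greedy step. Any policy $\pi_k$ with full support can be written in this form. Adding a state function to $\epsilon'_k$ has no effect, so we normalize it by $\langle\pi_{k-1},\epsilon'_k\rangle=0$.

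**Dual averaging form.** Let $f_j=q_{j-1}+\epsilon'_j$ and $h_k=\frac1k\sum_{j=1}^kf_j$. As observed in [1], $\pi_k\propto\exp(kh_k/\lambda)$.

**Links to existing algorithms.** With constant $m$, *w/* and $\epsilon'=0$, scheme (3) is MD-MPI($\lambda$,0) of [1], itself a variant of a scheme of Geist et al. [6]. The *w/o* version is the abstraction of TRPO, MPO and Politex given in [1, Appx. B].

## 4 Theoretical Analysis

**Analysis of MD-MPI.** Our main result is proved in Appx. B.1.

**Theorem 1.** *Consider scheme (3), w/ or w/o, with any law of $m$, any $\lambda>0$ and arbitrary errors. Let $A_k=D_{\pi_*}-D_{\pi_k}$ and $\bar v=\max(v_{\max},H\|T_{\pi_0}q_0-q_0\|)$. Define*

$$E_k=\sum_{j=1}^k\big(N_{\pi_j}^{-1}\epsilon_j+\epsilon'_j\big),\qquad F_k=\sum_{j=1}^k\big(R_{\pi_j}\epsilon_j+\epsilon'_j\big),$$

$$\sigma_k=\kappa\Big(\frac1k\sum_{j=1}^k\|\epsilon_j\|^2\Big)^{1/2}+\Big(\frac1k\sum_{j=1}^k\|\epsilon'_j\|^2\Big)^{1/2},\qquad g(k)=H\,\frac{3\bar v+\lambda\ln(2|\mathcal A|)}{k},$$

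$$\alpha_k=2H\Big\|\frac{E_k}k\Big\|+\Big\|\frac{F_k}k\Big\|+g(k),\qquad \omega_k=\frac{H^2\kappa^2\sigma_k^2}{\lambda}.$$

*Then, for all $k\ge1$,*

$$0\le q_*-q_{\pi_k}\le\Big|A_k\frac{E_k}k\Big|+\Big(g(k)+6\sqrt{\alpha_k\omega_k}+26\,\omega_k\Big)\mathbf 1.$$

*If $m=1$, w/ and $\epsilon'=0$, the coefficient of $\mathbf 1$ can be replaced by $H(2\|q_k-q_0\|+\lambda\ln|\mathcal A|)/k$.*

**Remark 1.** Under the assumption $\|q_k\|\le v_{\max}$ made in [1], the last sentence implies (1). For $q_0=0$, we have $\bar v=v_{\max}$.

Since $6\sqrt{\alpha\omega}\le\alpha+9\omega$, we get the $\ell_\infty$-bound

$$\|q_*-q_{\pi_k}\|\le 4H\Big\|\frac{E_k}k\Big\|+2\Big\|\frac{F_k}k\Big\|+2g(k)+35\,\frac{H^2\kappa^2\sigma_k^2}{\lambda}.\tag{4}$$

**Rate of convergence.** Without errors, the loss is at most $g(k)$ for every law of $m$. The coefficient $\lambda$ is multiplied by $H$, against $H^2$ in (1).

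**Horizon term.** The average $E_k/k$ is multiplied by a single factor $H$, and the weights in $F_k$ have norm $\kappa\le H$. The weights in $E_k$ are as follows.

| Evaluation | $N_\pi^{-1}$ | $\kappa$ |
|---|---|---|
| $m=1$ | $I$ | $H$ |
| traces, $\Pr(m>i)=\nu^i$ | $I-\nu\gamma P_\pi$ | $(1-\nu\gamma)H$ |
| $m=\infty$ | $I-\gamma P_\pi$ | $1$ |
| constant $m$ | $(I-\gamma P_\pi)(I-\gamma^mP_\pi^m)^{-1}$ | $(1-\gamma^m)^{-1}$ |

The first-order terms are therefore linear in the horizon for $m=1$, for all traces, and for all constant $m\ge H$. For other depths, we have $\|N_\pi^{-1}\|\le2\kappa$.

**Error term.** The weights of $\epsilon_j$ depend only on $\pi_j$, which is computed before $\epsilon_j$ occurs. Centered errors thus make $E_k$ and $F_k$ martingales. This gives the following result (Appx. B.2).

**Corollary 1.** *Suppose that $\epsilon'_1,\epsilon_1,\epsilon'_2,\epsilon_2,\dots$ is a martingale difference sequence, with $\|\epsilon_j\|\le\sigma$ and $\|\epsilon'_j\|\le\sigma'$. Let $\bar\sigma=\kappa\sigma+\sigma'$. For each $k$, with probability at least $1-\delta$,*

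$$\|q_*-q_{\pi_k}\|\le10H\bar\sigma\sqrt{\frac{2\ln(4|\mathcal S||\mathcal A|/\delta)}k}+2g(k)+\frac{35H^2\kappa^2\bar\sigma^2}\lambda.$$

*Moreover, $\limsup_k\|q_*-q_{\pi_k}\|\le26H^2\kappa^2\bar\sigma^2/\lambda$ almost surely.*

For a budget of $k$ iterations, choosing $\lambda\propto\sqrt k$ gives a loss $O(k^{-1/2})$ for the last policy. This holds at every depth, with errors that do not decrease.

**Necessity of the remainder.** For fixed $\lambda$, Corollary 1 leaves a floor of order $\sigma^2/\lambda$. The next result, proved in Appx. B.3, shows that the algorithm does have this floor. For $\theta>0$, let

$$\eta(\theta)=\theta\tanh(\theta/\lambda)\ \ge\ \tfrac34\min(\theta,\theta^2/\lambda).$$

**Theorem 2.** *Consider scheme (3) with constant $m$ and $\epsilon'=0$, and let $\sigma,\lambda>0$.*

*(i) Let $m<\infty$. Set $\chi=-\sum_{i=1}^{m-1}\gamma^i$ in the case w/, and $\chi=\gamma^m$ in the case w/o. There are an MDP and i.i.d. centered errors with $\|\epsilon_k\|\le\sigma$ such that, from $q_0=0$, almost surely*

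$$\lim_k\|q_*-q_{\pi_k}\|=\frac{\gamma|\chi|}{2(1-\gamma^m)}\,\eta\Big(\frac{\gamma^m\sigma}2\Big).$$

*(ii) Let $2\le m\le\infty$, w/, $H\ge40$ and $\lambda\le\sigma\sqrt H/5$. There are an MDP, an initialization and deterministic errors, with $\|\epsilon_k\|\le\sigma$ and $\|\sum_{j\le k}\epsilon_j\|\le\sigma$ for all $k$, such that*

$$\liminf_k\|q_*-q_{\pi_k}\|\ge\frac{H^2}6\,\eta\Big(\frac\sigma2\Big).$$

*In both cases the iterates are bounded, so $\|q_k\|\le v_{\max}$ for all $k$ if the reward bound $r_{\max}$ is taken large enough.*

In (i), $\chi=0$ only for $m=1$, *w/*. For every other scheme of finite constant depth and for $\sigma\le\lambda$, the worst asymptotic loss under centered errors is thus $\Theta(\sigma^2/\lambda)$, with constants depending only on $\gamma$ and $m$.

Part (ii) concerns the horizon. For $\lambda\le\sigma$, the loss is of order at least $H^2\sigma$, although the average error is at most $\sigma/k$. For $m\ge H$ and $\sigma\le\lambda\le\sigma\sqrt H/5$, the asymptotic loss is at least $H^2\sigma^2/(32\lambda)$. In this range $\kappa<1.6$ and $H\sigma\le H^2\sigma^2/\lambda$, so (4) is attained up to a universal constant.

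**Analysis of a corrected scheme.** For $m>1$, the value used in the evaluation target differs from the value of the greedy step, and these differences can accumulate. One can store their sum in a state function $\rho_k$ and feed it back.

On state functions, let $\mathsf P_\pi v=\langle\pi,Pv\rangle$ and $\mathsf N_k=\mathbb E_m\sum_{i=0}^{m-1}(\gamma\mathsf P_{\pi_k})^i$. From $\pi_1=\pi_0$ and $\rho_1=0$, iterate

$$\begin{cases}q_k=r+\gamma P\,\mathsf N_k\rho_k+\epsilon_k\\ \pi_{k+1}=\mathcal G^\lambda_{\pi_k}(q_k)\\ \rho_{k+1}=\langle\pi_{k+1},q_k\rangle-\lambda K_{k+1}-(\mathsf N_k-I)\rho_k+\epsilon^\rho_k,\end{cases}\tag{5}$$

where $\epsilon^\rho_k\in\mathbb R^{\mathcal S}$ is the error made on the new function. Both targets are expectations over rollouts of length at most $m$. For $m=1$ and $\epsilon^\rho=0$, this is the scheme of (1) with $q_0=0$. With a frozen policy $\pi$ and no errors, it performs the usual update $q_{k+1}=\mathbb E_mT_\pi^mq_k$. The following bound is proved in Appx. B.4.

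**Theorem 3.** *For any law of $m$, any $\lambda>0$ and any $k\ge1$, scheme (5) satisfies, with $c=r_{\max}+\max_{j\le k}\|\epsilon_j+\epsilon_j^\rho\|$,*

$$\|q_*-q_{\pi_{k+1}}\|\le2\gamma H\Big\|\frac1k\sum_{j=1}^k(\epsilon_j+\epsilon^\rho_j)\Big\|+\gamma H\,\frac{2Hc+\lambda\ln|\mathcal A|}k.$$

**Related works.** Error averaging goes back to Speedy Q-learning and Dynamic Policy Programming [7, 8]. The refinements of [1] in [9, 10] keep $m=1$ and regularized evaluation. Geist et al. [6] allow any $m$ and greedy errors, but they bound a regret, with a factor $H^2$ and a sum of norms of the errors.

Liu, Li and Wei [11] prove an $O(1/k)$ rate for the last iterate of the error-free scheme *w/o*, and note its extension to multi-step evaluation. With errors, they use adaptive step sizes and need each error to be small. Our Lemma 2 is a perturbed version of their monotonicity and shift argument. The subsequent works [12, 13] treat one-step critics under Markov sampling.

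The case $m=\infty$, *w/o*, involves no bootstrapping and is better understood. With unbiased evaluation, Lan [14] obtains rates of order $k^{-1/2}$ on average over iterations, and Tsitsiklis [15] proves convergence when the policy is greedy for the averaged values.

The closest averaging result outside the setting of [1] is for Momentum Value Iteration [16] ($m=1$, *w/o*, $\lambda\to0$). There, each error is weighted by the kernels of later policies, which depend on that error, and convergence is derived by assuming that the products are centered. For $\lambda>0$, Theorem 2(i) shows that this dependence can create a bias, and Theorem 1 bounds it without such an assumption. To our knowledge, Theorem 1 is the first last-iterate bound with error averaging for scheme (3) with $1<m<\infty$.

**Limitations of the analysis.** The horizon dependency is shown to be sharp only for $m\ge H$, *w/*, in the range given above. We do not claim that the powers of $\kappa$ are optimal. The errors of Theorem 2(i) are independent across iterations but correlated across state-action pairs. Theorem 3 does not show that a larger $m$ is faster. We do not treat an additional entropy term, nor the control of the errors for a given approximator.

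## 5 Conclusion

KL regularization averages errors to first order at every evaluation depth, with or without a penalty in the evaluation step, and with an inexact greedy step. For multi-step evaluation, the exact compensation found in [1] is replaced by a floor of order $\sigma^2/\lambda$. This floor can be lowered by increasing $\lambda$, or removed by the correction (5).

---

**Content.** Appx. A collects the identities satisfied by the greedy step. Appx. B proves the results of Sec. 4.

## A Identities for KL Regularization

By definition of $\pi_j$, there is a state function $u_j$ such that $f_j=\lambda\ln(\pi_j/\pi_{j-1})+u_j$. Taking the product with any policy $\pi$ gives the three-point identity of mirror descent,

$$\langle\pi,f_j\rangle=u_j+\lambda\mathrm{KL}(\pi\|\pi_{j-1})-\lambda\mathrm{KL}(\pi\|\pi_j).\tag{6}$$

In particular $u_j=\langle\pi_j,f_j\rangle-\lambda K_j$, so $T_jf_j=r+\gamma Pu_j$. The next lemma is the residual decomposition of [1], in a form that does not depend on the evaluation step.

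**Lemma 1.** *Let $B_k=\sum_{j=1}^k(T_jf_j-f_j)$. Then*

$$k(q_*-h_k)\le D_{\pi_*}B_k+H\lambda\ln|\mathcal A|,\qquad k(q_*-q_{\pi_k})\le A_kB_k+H\lambda\ln|\mathcal A|.$$

*Proof.* Summing (6) gives, for any $\pi$,

$$k(q_\pi-h_k)=D_\pi\sum_{j=1}^k(T_\pi f_j-f_j)=D_\pi\Big(B_k+\gamma\lambda P\big(\mathrm{KL}(\pi\|\pi_0)-\mathrm{KL}(\pi\|\pi_k)\big)\Big).$$

For $\pi=\pi_*$, the bound $\mathrm{KL}(\pi_*\|\pi_0)\le\ln|\mathcal A|$ gives the first claim. For $\pi=\pi_k$, we get $k(q_{\pi_k}-h_k)\ge D_{\pi_k}B_k$. Subtracting gives the second. ∎

## B Proofs of Theoretical Results

### B.1 Proof of Theorem 1

**Sketch of proof.** We split $q_j$ into an error-free evaluation of the same policies and a propagated error. The first part is almost increasing, which controls its residuals (Lemma 2). Summation by parts turns the second into $E_k$, plus terms due to the movement of the policy. These are bounded through the square root of the total discounted KL cost (Lemmas 3 and 4). This cost is in turn bounded by the same terms, and solving the resulting quadratic inequality ends the proof.

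**Proof.** If $m=1$, *w/* and $\epsilon'=0$, then $T_jf_j-f_j=q_j-q_{j-1}-\epsilon_j$. Hence $B_k=q_k-q_0-E_k$, and the last claim of the theorem follows from Lemma 1 and $\|A_k\|\le2H$.

For the general case, fix $k$. Sums over $j$ run from $1$ to $k$. Define

$$z_0=0,\quad z_j=\Phi_{\pi_j}z_{j-1}+\epsilon_j,\quad y_j=q_j-z_j,\quad \zeta_j=z_{j-1}+\epsilon'_j,\quad b_j=T_jy_{j-1}-y_{j-1}.$$

Then $y_j=\mathbb E_m\tilde T_j^{\,m}y_{j-1}$ and $f_j=y_{j-1}+\zeta_j$, so

$$B_k=\sum_jb_j-\sum_j(I-\gamma P_{\pi_j})\zeta_j.\tag{7}$$

With $\Gamma=\mathbb E_m\gamma^m$, we have $\|z_j\|\le\sum_{i\le j}\Gamma^{j-i}\|\epsilon_i\|$. Minkowski's inequality and Young's convolution inequality give

$$\Big(\sum_j\|\zeta_j\|^2\Big)^{1/2}\le\Big(\sum_j\|z_j\|^2\Big)^{1/2}+\Big(\sum_j\|\epsilon'_j\|^2\Big)^{1/2}\le\sqrt k\,\sigma_k.\tag{8}$$

**Lemma 2.** *There are scalars $d_j\ge0$ such that $b_j+d_j\ge0$ for all $j$, and*

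$$\sum_j(b_j+d_j)\le U:=3\bar v+\frac{Hk\sigma_k^2}{2\lambda}.$$

*Proof.* Taking $\pi=\pi_{j-1}$ in (6) gives

$$\langle\pi_j-\pi_{j-1},f_j\rangle-\lambda K_j=\lambda\mathrm{KL}(\pi_{j-1}\|\pi_j).$$

At a given state, let $x$ be the $\ell_1$ distance between the two policies. By Pinsker's inequality,

$$\langle\pi_j-\pi_{j-1},y_{j-1}\rangle-\lambda K_j\ge\frac\lambda2x^2-x\|\zeta_j\|\ge-\frac{\|\zeta_j\|^2}{2\lambda}.$$

Therefore $b_j\ge T_{\pi_{j-1}}y_{j-1}-y_{j-1}-\|\zeta_j\|^2/(2\lambda)$.

In both versions of the scheme, $T_{\pi_j}q\ge\tilde T_jq\ge T_jq$ for all $q$. Applying (2) to $\tilde T_j$ thus gives, for $j\ge1$,

$$T_{\pi_j}y_j-y_j\ge\Phi_{\pi_j}b_j,\qquad y_j-y_{j-1}\ge N_{\pi_j}b_j.\tag{9}$$

Set $d_1=\bar v/H+\|\zeta_1\|^2/(2\lambda)$ and $d_j=\Gamma d_{j-1}+\|\zeta_j\|^2/(2\lambda)$ for $j\ge2$. The definition of $\bar v$ and the first part of (9) give $b_j\ge-d_j$ by induction. By (8),

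$$\sum_jd_j\le\kappa\Big(\frac{\bar v}H+\frac{k\sigma_k^2}{2\lambda}\Big).$$

Since $N_{\pi_j}\ge I$ and $b_j+d_j\ge0$, the second part of (9) gives

$$b_j+d_j\le N_{\pi_j}(b_j+d_j)\le y_j-y_{j-1}+(H/\kappa)d_j.$$

Finally $y_0\ge-v_{\max}$, and $y_j\le v_{\max}$ by induction because $\tilde T_jq\le T_{\pi_j}q$. Summing over $j$ proves the claim. ∎

Define the discounted KL cost of iteration $j$, and its total, by

$$C_j=\gamma\lambda D_{\pi_j}PK_j\ge0,\qquad\Lambda=\Big\|\sum_jC_j\Big\|.$$

**Lemma 3.** *Let $L_\pi=\sum_{n\ge0}a_nP_\pi^n$, where $a_n\ge0$ and $\sum_{n\ge i}a_n\le c\gamma^i$ for all $i\ge1$. Then, for any vector $x$,*

$$|(L_{\pi_j}-L_{\pi_{j-1}})x|\le c\,\|x\|\sqrt{2C_j/\lambda}.$$

*This applies to $R_\pi$ and $\gamma P_\pi R_\pi$ with $c=\kappa$, and to $\gamma P_\pi$ with $c=1$.*

*Proof.* Consider the laws of an $n$-step trajectory from a given state-action pair under $\pi_j$ and under $\pi_{j-1}$. By the chain rule, their KL divergence is $\mathcal K_n=\sum_{i=0}^{n-1}P_{\pi_j}^iPK_j$. Pinsker's inequality gives $|(P_{\pi_j}^n-P_{\pi_{j-1}}^n)x|\le\|x\|\sqrt{2\mathcal K_n}$. Moreover,

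$$\sum_{n\ge1}a_n\le c,\qquad\sum_{n\ge1}a_n\mathcal K_n\le c\sum_{i\ge0}\gamma^{i+1}P_{\pi_j}^iPK_j=\frac{c\,C_j}\lambda.$$

The inequality follows by Cauchy–Schwarz.

We have $R_\pi=\sum_np_n\gamma^nP_\pi^n$, where $p_n$ is the probability that $n$ is one of the partial sums $0,m_1,m_1+m_2,\dots$ of independent copies of $m$. Also $\sum_np_n\gamma^n=\kappa$. Restarting at the first partial sum that is at least $i$ gives $\sum_{n\ge i}p_n\gamma^n\le\kappa\gamma^i$ for all $i\ge0$. This covers $R_\pi$ and, after a shift of index, $\gamma P_\pi R_\pi$. The last case is immediate. ∎

The next step follows the Poisson-equation method of stochastic approximation [17], with Lemma 3 in place of a Lipschitz bound.

**Lemma 4.** *Let $\Xi=\kappa\sigma_k\sqrt{k(1+2\Lambda/\lambda)}$. Then*

$$\Big\|\sum_j\zeta_j-F_k\Big\|\le\Xi,\qquad\Big\|\sum_j(I-\gamma P_{\pi_j})\zeta_j-E_k\Big\|\le2\Xi.$$

*Proof.* The recursion for $z_j$ can be written $z_{j-1}=R_{\pi_j}(z_{j-1}-z_j+\epsilon_j)$. Summing by parts, with $z_0=0$,

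$$\sum_j\zeta_j-F_k=\sum_j(R_{\pi_j}-R_{\pi_{j-1}})z_{j-1}-R_{\pi_k}z_k.$$

By Lemma 3 and Cauchy–Schwarz, the absolute value of the right side is at most

$$\kappa\sum_j\|z_{j-1}\|\sqrt{2C_j/\lambda}+\kappa\|z_k\|\le\kappa\Big(\sum_j\|z_j\|^2\Big)^{1/2}\sqrt{1+2\Lambda/\lambda}.\tag{10}$$

With (8), this proves the first claim.

For the second, multiply the recursion by $I-\gamma P_{\pi_j}$ before summing, and use $P_{\pi_{j-1}}\epsilon'_j=0$:

$$\sum_j(I-\gamma P_{\pi_j})\zeta_j-E_k=\sum_j(N_{\pi_j}^{-1}-N_{\pi_{j-1}}^{-1})z_{j-1}-N_{\pi_k}^{-1}z_k-\gamma\sum_j(P_{\pi_j}-P_{\pi_{j-1}})\epsilon'_j.$$

Since $N_\pi^{-1}=R_\pi-\gamma P_\pi R_\pi$, the first two terms together are bounded by twice the right side of (10). By Lemma 3, the last is bounded by $(\sum_j\|\epsilon'_j\|^2)^{1/2}\sqrt{2\Lambda/\lambda}$. We conclude with (8) and $\kappa\ge1$. ∎

**Bounding the KL cost.** We have $D_{\pi_j}b_j=q_{\pi_j}-y_{j-1}-C_j$ and $b_j\ge-d_j$. Hence $C_j\le q_*-y_{j-1}+Hd_j$. Summing, then using Lemma 1 and (7),

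$$\begin{aligned}\sum_jC_j&\le k(q_*-h_k)+\sum_j\zeta_j+H\sum_jd_j\\&\le D_{\pi_*}\sum_j(b_j+d_j)-D_{\pi_*}\sum_j(I-\gamma P_{\pi_j})\zeta_j+\sum_j\zeta_j+H\lambda\ln|\mathcal A|.\end{aligned}$$

Lemmas 2 and 4 now give

$$\Lambda\le HU+H\|E_k\|+\|F_k\|+H\lambda\ln|\mathcal A|+3H\Xi.$$

Let $X=\sqrt{(\Lambda+\lambda/2)/k}$. We have $H\Xi/k=X\sqrt{2\omega_k}$, $HU/k\le3H\bar v/k+\omega_k/2$ and $1/2\le H\ln2$. Thus

$$X^2\le\alpha_k+\omega_k/2+3X\sqrt{2\omega_k},$$

which implies

$$X\le\tfrac32\sqrt{2\omega_k}+\sqrt{5\omega_k+\alpha_k}\le\sqrt{\alpha_k}+4.4\sqrt{\omega_k}.\tag{11}$$

**Putting things together.** Since $A_k\mathbf 1=0$, Lemma 2 gives $A_k\sum_jb_j=A_k\sum_j(b_j+d_j)\le HU$. By Lemma 1, (7), Lemma 4 and $\|A_k\|\le2H$,

$$q_*-q_{\pi_k}\le\Big|A_k\frac{E_k}k\Big|+\frac{HU+4H\Xi+H\lambda\ln|\mathcal A|}k\le\Big|A_k\frac{E_k}k\Big|+g(k)+\frac{\omega_k}2+4X\sqrt{2\omega_k}.$$

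By (11), the last two terms sum to at most $6\sqrt{\alpha_k\omega_k}+26\omega_k$. ∎

### B.2 Proof of Corollary 1

The policy $\pi_j$ is a function of the errors that precede $\epsilon_j$. Each coordinate of $E_k$ and of $F_k$ is therefore a martingale, with increments bounded by $2\bar\sigma$ and $\bar\sigma$ respectively. Let $\iota=\ln(4|\mathcal S||\mathcal A|/\delta)$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$,

$$\|E_k\|\le2\bar\sigma\sqrt{2k\iota},\qquad\|F_k\|\le\bar\sigma\sqrt{2k\iota}.$$

Since $\sigma_k\le\bar\sigma$, the first claim follows from (4). Taking $\delta=k^{-2}$, the Borel–Cantelli lemma shows that $\alpha_k\to0$ almost surely. Theorem 1 then gives the second claim. ∎

### B.3 Proof of Theorem 2

**Sketch of proof.** The errors make the policy oscillate forever between equally good actions. This biases the estimated values, and the bias misleads a decision upstream. In (ii), the bias alternates between two branches. This causes a second, larger oscillation, which hides a rewarding loop.

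**Proof.** All transitions are deterministic, and unspecified rewards, errors and initial values are zero. Each MDP has an absorbing sink. States have at most three actions. To obtain a common action set, copy the actions of each state equally often so that there are six. This changes neither the values nor the divergences.

We use one computation repeatedly. For $\xi\in\{\pm1\}$, let $\mu_\xi(a)\propto\exp(\theta\xi a/\lambda)$ on $a\in\{\pm1\}$. Its mean is $\xi\tanh(\theta/\lambda)$, and its normalizer does not depend on $\xi$. Hence

$$\lambda\mathrm{KL}(\mu_\xi\|\mu_{\xi'})=\sum_a\mu_\xi(a)\,\theta(\xi-\xi')a=\eta(\theta)(1-\xi\xi').\tag{12}$$

**Part (i).** The MDP contains a register, with states $s=(s^1,\dots,s^m)\in\{\pm1\}^m$. Action $a\in\{\pm1\}$ leads to $(a,s^1,\dots,s^{m-1})$. Let $\theta=\gamma^m\sigma/2$, let $\xi_1,\xi_2,\dots$ be independent uniform signs, and set $\xi_0=\xi_{-1}=0$. On the register, take

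$$\epsilon_k(s,a)=\theta\xi_k(a-\gamma^{-m}s^m).$$

These errors are i.i.d., centered and bounded by $\sigma$. We claim that there are scalars $c_k$ such that, on the register,

$$q_k(s,a)=c_k+\theta(\xi_k-\xi_{k-1})a-\theta\gamma^{-m}\xi_ks^m,\qquad\pi_{k+1}(a|s)\propto\exp(\theta\xi_ka/\lambda).$$

This holds for $k=0$. Assume it for $k$. Then $\pi_{k+1}$ and $K_{k+1}$ do not depend on the register state. The matrix $P_{\pi_{k+1}}^m$ maps the function $a$ to the mean action, and the function $s^m$ to the function $a$. Thus $\tilde T_{k+1}^{\,m}q_k=c_{k+1}-\theta\xi_ka$ for some scalar $c_{k+1}$. Adding $\epsilon_{k+1}$ and applying the greedy step proves the claim.

By (12), for $k\ge2$ the term $\theta(\xi_k-\xi_{k-1})a$ has mean $\lambda K_{k+1}=\eta(\theta)(1-\xi_k\xi_{k-1})$ under $\pi_{k+1}$. It enters $c_{k+1}$ with weight $\gamma^m$. The penalty, if present, enters with weight $-\sum_{i=1}^m\gamma^i$. Therefore

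$$c_{k+1}=\gamma^mc_k+\chi\,\eta(\theta)(1-\xi_k\xi_{k-1}).$$

The $c_k$ are bounded, and the products $\xi_k\xi_{k-1}$, $k\ge2$, are independent uniform signs. So almost surely

$$\frac1k\sum_{j\le k}c_j\to\bar c:=\frac{\chi\,\eta(\theta)}{1-\gamma^m}.$$

Add a state $o$. There, action $+1$ leads to the register state $(1,\dots,1)$, and action $-1$ leads to the sink with reward $\bar c/2$. The pair $(o,+1)$ has the same evaluation target as $((1,\dots,1),+1)$. So for $k\ge1$,

$$q_k(o,+1)=c_k-\theta\xi_{k-1},\qquad q_k(o,-1)=\bar c/2.$$

The log-odds of action $+1$ under $\pi_k$ are thus $k\bar c/(2\lambda)+o(k)$. The true values of the two actions are $0$ and $\bar c/2$. If $\bar c\ne0$, the policy therefore converges to the worse action.

Finally, add a state that leads to $o$. Its loss tends to $\gamma|\bar c|/2$, and the values of all other pairs do not depend on the policy. The divergences are bounded, since the $q$-values at the register and at $o$ are. So all iterates are bounded.

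**Part (ii).** Let $\theta=\sigma/2$, $\eta=\eta(\theta)$ and $L=\lceil H\rceil$. The assumptions give $\gamma\ge0.975$ and $\theta/\lambda\ge2.5/\sqrt H$, hence $H\eta\ge4\lambda$. For $m=\infty$, we read $\lfloor t/m\rfloor=0$ and $m-1=m$, and $m$ divides no positive integer.

*The instance.* There are two chains $x^e_1,\dots,x^e_L$, for $e\in\{0,1\}$. At a chain state, both actions $\pm1$ lead to the next state, or to the sink after $x^e_L$. A state $o$ has three actions. Action $e\in\{0,1\}$ leads to $x^e_1$, and action $\ell$ returns to $o$ with reward $r_\ell=H\eta/5$.

For each chain state $x=x^e_t$, choose signs $\xi_0(x),\xi_1(x),\dots$ such that, for $j\ge2$,

$$\xi_{j-1}(x)\ne\xi_{j-2}(x)\iff j+\lfloor t/m\rfloor+e\text{ is even}.$$

Set $q_0(x,a)=\theta\xi_0(x)a$ and $\epsilon_k(x,a)=\theta(\xi_k(x)-\xi_{k-1}(x))a$. The errors and their partial sums are bounded by $\sigma$. The evaluation target at $x$ does not depend on the action, so $\pi_j(\cdot|x)=\mu_{\xi_{j-1}(x)}$. By (12), for $j\ge2$,

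$$\lambda K_j(x^e_t)=\langle\pi_j,\epsilon_{j-1}\rangle(x^e_t)=2\eta\,\mathbb 1\{j+\lfloor t/m\rfloor+e\text{ even}\}.\tag{13}$$

*Values of the chains.* Let $k\ge L+2$ and $i\in\{0,1\}$, and unroll $(T_k^{m-i}q_{k-1})(o,e)$ along the chain. The state $x^e_t$ is handled by iteration $j=k-\lfloor(t+i-1)/m\rfloor$ and contributes $-\gamma^t\lambda K_j(x^e_t)$.

If $m$ divides $t+i$, the rollout of iteration $j$ ends at this state. It then also contributes $\gamma^t\langle\pi_j,\epsilon_{j-1}\rangle(x^e_t)$, and the two terms cancel by (13). Otherwise, $j=k-\lfloor t/m\rfloor$. Hence

$$(T_k^{m-i}q_{k-1})(o,e)=-\Omega_i\,\mathbb 1\{k+e\text{ even}\},\qquad\Omega_i=2\eta\sum_{\substack{1\le t\le L\\ m\nmid t+i}}\gamma^t.\tag{14}$$

For $i=0$, the left side is $q_k(o,e)$.

Each positive multiple of $m$ is preceded by a positive non-multiple, so $\Omega_0\ge\eta\sum_{t=1}^L\gamma^t$. Using $\gamma^L\le\exp(-1)$, and a shift of index for $\Omega_1$,

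$$0.6H\eta\le\Omega_0\le2H\eta,\qquad\Omega_1\ge\Omega_0-2\eta,\qquad\psi:=\tanh\frac{\Omega_0}{4\lambda}\ge0.53.\tag{15}$$

*The oscillation at $o$.* For $j\ge1$, the values $q_j(o,0)$ and $q_j(o,1)$ do not depend on $q_0(o,\cdot)$. By (14), we can choose $q_0(o,0)$ such that, for all $k\ge L+2$,

$$\sum_{j=0}^k\big(q_j(o,0)-q_j(o,1)\big)=(-1)^{k+1}\,\Omega_0/2.$$

Let $k\ge L+4$ and $p_k=\pi_k(\ell|o)$. Conditionally on leaving $o$, the policy $\pi_k$ picks the chain with $k+e$ even with probability $(1+\psi)/2$. The chain rule for KL and (12), used with $\Omega_0/4$ in place of $\theta$, give

$$\lambda K_k(o)\ge(1-p_k)\,\psi\,\Omega_0/2.$$

*The loop is rejected.* We will take $q_0(o,\ell)\le0$. Since $T_jq\le T_{\pi_j}q$, induction shows that all $q_j$ and $T_j^{m-1}q_{j-1}$ are at most $M=\max(\max q_0,H(r_\ell+\sigma))$. This number does not depend on $q_0(o,\ell)$. For $k\ge L+4$,

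$$\begin{aligned}q_k(o,\ell)&=r_\ell+\gamma\big(\langle\pi_k,T_k^{m-1}q_{k-1}\rangle(o)-\lambda K_k(o)\big)\\&\le r_\ell+p_kM-\gamma(1-p_k)\Big(\frac{1+\psi}2\Omega_1+\frac\psi2\Omega_0\Big).\end{aligned}$$

By (15) and $H\ge40$, the value of this upper bound at $p_k=0$ is at most

$$-\frac{\Omega_0}2+r_\ell+3\eta-\gamma\psi\Omega_0\le-\frac{\Omega_0}2-0.03H\eta.$$

So there is $p^*\in(0,1)$, independent of $k$ and of $q_0(o,\ell)$, such that $p_k\le p^*$ implies $q_k(o,\ell)\le-\Omega_0/2-0.02H\eta$. Define

$$G_k=\sum_{j=0}^k\Big(q_j(o,\ell)-\frac{q_j(o,0)+q_j(o,1)}2\Big),\qquad\text{so that}\qquad p_{k+1}\le\exp(G_k/\lambda).$$

Since $q_j(o,\ell)\le M$, a sufficiently negative $q_0(o,\ell)$ gives $G_{L+3}\le\lambda\ln p^*$. By (14) and induction, $G_k\le G_{k-1}-0.02H\eta$ for all $k\ge L+4$. Hence $p_k\to0$, and

$$q_*(o,\ell)-q_{\pi_k}(o,\ell)=Hr_\ell-\frac{r_\ell}{1-\gamma p_k}\to\frac{\gamma H^2\eta}5\ge\frac{H^2\eta}6.$$

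It remains to check boundedness. For $k\ge L+4$,

$$\lambda K_k(o)=\langle\pi_k,q_{k-1}\rangle(o)-\lambda\ln\langle\pi_{k-1},\exp(q_{k-1}/\lambda)\rangle(o)\le M+\Omega_0-\lambda\ln(1-p_{k-1}).$$

All penalties are therefore bounded, and so are the iterates, by contraction. ∎

### B.4 Proof of Theorem 3

**Sketch of proof.** In cumulative variables, scheme (5) is exact regularized MPI for a reward that contains the sum of the errors. After a shift, this reward increases with the iteration, and the classical monotonicity argument for MPI [18] applies.

**Proof.** For $0\le n\le k$, let $r_n=nr+\sum_{j=1}^n(\epsilon_j+\epsilon^\rho_j)$. On state functions, define

$$\mathsf T_{n,\pi}v=\langle\pi,r_n+\gamma Pv\rangle-\lambda\mathrm{KL}(\pi\|\pi_0),$$

with fixed point $v_{n,\pi}$. Let $V_n=\sum_{j=1}^n\mathsf N_j\rho_j$ and $u_{j+1}=\langle\pi_{j+1},q_j\rangle-\lambda K_{j+1}$. Summing the first and last lines of (5),

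$$\sum_{j=1}^nq_j=nr+\sum_{j=1}^n\epsilon_j+\gamma PV_n,\qquad\rho_{n+1}=\sum_{j=1}^n(u_{j+1}+\epsilon^\rho_j)-V_n.$$

Summing (6), with $f_{j+1}=q_j$ and $\pi_1=\pi_0$, then gives $\mathsf T_{n,\pi}V_n-V_n=\rho_{n+1}-\lambda\mathrm{KL}(\pi\|\pi_{n+1})$. So $\pi_{n+1}$ maximizes $\mathsf T_{n,\pi}V_n$, and

$$\rho_{n+1}=\mathsf T_{n,\pi_{n+1}}V_n-V_n,\qquad V_{n+1}=V_n+\mathsf N_{n+1}\rho_{n+1}.\tag{16}$$

Replace $r_n$ by $r_n+nc$ in recursion (16). By induction, each $V_n$ and $\rho_n$ changes by a constant. The maximizing policies and the differences $v_{n,\pi}-v_{n,\pi'}$ are unchanged. To bound these differences, we may thus assume that $0\le r_n-r_{n-1}\le2c$.

We have $\rho_1=0$. By induction, using the analogue of (2) for state functions,

$$\rho_{n+1}\ge\mathsf T_{n-1,\pi_n}V_n-V_n=\mathbb E_m(\gamma\mathsf P_{\pi_n})^m\rho_n\ge0.$$

Since $I\le\mathsf N_{n+1}\le(I-\gamma\mathsf P_{\pi_{n+1}})^{-1}$ entrywise, it follows that

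$$v_{n,\pi_{n+1}}\ge V_{n+1}\ge V_n+\rho_{n+1}\ge\mathsf T_{n,\pi_*}V_n.$$

Let $\Delta_n=\max_s(v_{n,\pi_*}-V_{n+1})(s)$. We have $\Delta_0\le0$ and $v_{n,\pi_*}\le v_{n-1,\pi_*}+2Hc$. The last display then gives $\Delta_n\le\gamma(\Delta_{n-1}+2Hc)$, and therefore

$$v_{k,\pi_*}-v_{k,\pi_{k+1}}\le\Delta_k\le2H^2c.$$

Return to the unshifted rewards, and write $v_\pi=\langle\pi,q_\pi\rangle$. Then

$$v_{k,\pi}=kv_\pi+(I-\gamma\mathsf P_\pi)^{-1}\big(\langle\pi,r_k-kr\rangle-\lambda\mathrm{KL}(\pi\|\pi_0)\big).$$

Hence

$$k(v_{\pi_*}-v_{\pi_{k+1}})\le2H\|r_k-kr\|+H\lambda\ln|\mathcal A|+2H^2c.$$

The result follows from $0\le q_*-q_{\pi_{k+1}}=\gamma P(v_{\pi_*}-v_{\pi_{k+1}})$. ∎
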